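# Arbitrarily Slight Non-Convexity Polynomially Degrades the Argument Stability of Every Training Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Yan, Jin and Yang bound the testing error of stagewise training under the Polyak-Łojasiewicz (PL) condition by adding an optimization error to a stability term. With $n$ examples, their bound is $\widetilde O(1/n)$ for convex losses. It is only $O(1/\sqrt n)$ for $\rho$-weakly convex objectives, however small $\rho$ is relative to the PL constant $\mu$. *How much of this loss is unavoidable?* We show that the best argument stability at training error $\epsilon$ is $n^{-1}\min\{1/\epsilon,n\}^{\Theta(\rho/\mu)}$, up to a logarithmic factor, for every $0<\rho\le\mu/4$. The lower bound applies to all randomized algorithms, with no limit on computation, and to the expected distance under the best coupling of two runs. It holds for smooth losses of constant condition number in polynomial dimension. Stagewise training attains the optimal order of the exponent. Hence the testing error bound obtained through argument stability can be improved to $n^{-1+\Theta(\rho/\mu)}$ and no further.

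## 1. Introduction

We study how stably one can solve the empirical risk problem

$$\min_{w\in\mathbb R^d}F_S(w):=\frac1n\sum_{i=1}^n f(w,z_i),$$

where $S=(z_1,\dots,z_n)\in\mathcal Z^n$, the loss is smooth, and $F_S$ satisfies the PL condition with constant $\mu$. A standard way to control the testing error is to train on two samples that differ in one example and bound the distance between the two models (Hardt et al., 2016). This distance is called the argument stability (Liu et al., 2017).

Yuan et al. (2018) use such couplings to analyze a stagewise algorithm named START. For convex losses they obtain a testing error bound of order $\log n/n$. They also consider "nice-behaviored" objectives, which become convex after adding $\frac\rho2\|w\|^2$ for some $\rho\le\mu/4$. For these their bound is of order $1/\sqrt n$, and it does not improve as $\rho\to0$.

One might expect a better algorithm to recover the convex rate. Under the PL condition, every minimizer for one sample lies within $O(1/n)$ of some minimizer for any neighboring sample. When $\rho\ll\mu$, the sets of minimizers are also nearly convex. It only remains to choose from these sets consistently. We prove that this is impossible.

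### 1.1 Our Contributions

The main result is a lower bound (Theorem 3). For every $\rho>0$, we construct a $\rho$-weakly convex loss on which **every** accurate algorithm loses a polynomial factor in stability, with exponent proportional to $\rho/\mu$. The upper bounds (Theorems 1 and 2) use known techniques, and we include them to show that this order is right. With the scale parameters suppressed and $P=\min\{1/\epsilon,n\}$, the bounds are as follows.

| Losses | Algorithm | Argument stability |
|---|---|---|
| convex | START (Yuan et al., 2018) | $O(\log(1/\epsilon)/n)$ |
| weakly convex | gradient flow (Theorem 1) | $\widetilde O(P^{\rho/\mu}/n)$ |
| weakly convex | START (Theorem 2) | $\widetilde O(\epsilon^{-13\rho/\mu}/n)$ |
| weakly convex | **any (Theorem 3)** | $\Omega(P^{c\rho/\mu}/n)$ |

The proof rests on a difference between tracking and selecting. We build a moving convex set that can be followed along any single path at speed less than $1$, by using the history of the path. A rule that sees only the current position, as a learning algorithm does, is forced to move faster than $1$ on high-dimensional inputs. Spreading the construction over $B$ length scales reduces its non-convexity to $O(1/B)$. Composing copies then multiplies the sensitivity by a constant every $O(B)$ scales.

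### 1.2 Other related works on stability under PL conditions

Richards and Rabbat (2021) show that the expansion of gradient descent is governed by the weak convexity parameter rather than by the smoothness parameter. Our upper bounds use this observation. The lower bounds of Bassily et al. (2020) and Zhang et al. (2022) concern particular gradient methods. Chen et al. (2018) derive lower bounds for general algorithms from statistical minimax rates, an argument that cannot exceed order $1/n$ here.

Charles and Papailiopoulos (2018) prove $O(1/n)$ uniform stability under the PL condition by assuming that the minimizer chosen for one sample projects onto the minimizer chosen for its neighbor. They pose the design of such a rule as an open problem. Nguyen-Cung and Nguyen (2026) show that a particular choice of minimizers can be unstable under the PL condition. Our result applies to every choice. Lei and Ying (2021) obtain fast testing error rates by arguments that do not bound the distance between models; see Remark 5.

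Convex sets in infinite dimension admit no selector that is Lipschitz in the Hausdorff metric (see Przesławski and Yost, 1989). That fact does not provide a nearly convex empirical risk or a polynomial loss. Our proof borrows four tools: reversible chains from the theory of Markov type (Ball, 1992), random Fourier features (Rahimi and Recht, 2007), the contraction argument for set-valued maps (Nadler, 1969), and a regularization in the style of Lasry and Lions (1986). The set we construct is paraconvex in the sense of Michael (1959).

## 2. Preliminaries and Notations

All norms are Euclidean, $d_H$ is the Hausdorff distance, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The Wasserstein distance $\mathcal W_1$ is the infimum of $\mathbb E\|X-X'\|$ over couplings. Write $F_S^*=\min F_S$ and $\Delta_S=F_S-F_S^*$.

**Definition 1.** A randomized algorithm $\mathcal A$ is *$\epsilon$-accurate* if $\mathbb E\,\Delta_S(\mathcal A(S))\le\epsilon$ for all $S\in\mathcal Z^n$. It is *$\delta$-argument stable* if $\mathcal W_1(\mathcal A(S),\mathcal A(S'))\le\delta$ whenever $S$ and $S'$ differ in one example.

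**Assumption 1.** For parameters $G>0$ and $0<4\rho\le\mu\le L$:

1. Each $f(\cdot,z)$ is $L$-smooth, and $f(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex.
2. $\|\nabla f(0,z)\|\le G$ and $\|\nabla f(w,z)-\nabla f(w,z')\|\le G$ for all $w,z,z'$.
3. Each $F_S$ has a minimizer, and $2\mu\Delta_S(w)\le\|\nabla F_S(w)\|^2$ for all $w$.

Throughout, we put

$$Q=\frac{G^2}{\mu\epsilon},\qquad P=\min\{Q,n\},$$

with $Q=\infty$ when $\epsilon=0$.

Along gradient flow, $\sqrt{2\Delta_S/\mu}$ decreases at least as fast as the curve moves. This gives the known error bound (Karimi et al., 2016)

$$\frac\mu2\operatorname{dist}(w,\arg\min F_S)^2\le\Delta_S(w).\tag{1}$$

**Remark 1:** Subtracting a fixed $f(\cdot,z_0)$ from every loss makes all losses $G$-Lipschitz and leaves the generalization error unchanged. For an i.i.d. sample with population risk $F$, the usual stability argument (Bousquet and Elisseeff, 2002) therefore gives

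$$\mathbb E F(\mathcal A(S))\le\mathbb E F_S^*+\epsilon+G\delta.\tag{2}$$

By Kantorovich duality, the smallest valid $G\delta$ is exactly the uniform stability of $\mathcal A$ when the test loss may be any $G$-Lipschitz function.

**Remark 2:** A minimizer $w$ of $F_S$ has $\|\nabla F_{S'}(w)\|\le G/n$ for any neighbor $S'$. By (1), it is within $G/(\mu n)$ of a minimizer of $F_{S'}$. Thus unique minimizers are $G/(\mu n)$-argument stable. This covers the one-point weakly quasi-convex class of Yuan et al. (2018), whose error bound forces uniqueness. Theorem 3 therefore separates their two non-convex classes.

## 3. Review: Gradient Flow under Weak Convexity

We first record what follows from linear convergence and the expansion estimate for weakly convex losses.

**Theorem 1.** Suppose Assumption 1 holds and $Q\ge1$. There is a deterministic $\epsilon$-accurate algorithm with

$$\delta\le\frac G{\mu n}\left(2+P^{\rho/\mu}\ln P\right).$$

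*Proof.* Run $\dot w=-\nabla F_S(w)$ from $0$ for time $\tau=(\ln P)/\mu$. The PL condition gives $\Delta_S(w(\tau))\le G^2/(2\mu P^2)$. For neighboring samples, weak convexity gives

$$\frac{d}{dt}\|w-w'\|\le\rho\|w-w'\|+\frac Gn$$

almost everywhere. The final distance is thus at most $(G/n)\tau e^{\rho\tau}$.

If $P=Q$, return $w(\tau)$. Otherwise return a nearest minimizer, which by (1) moves each run by at most $G/(\mu n)$. ∎

## 4. START for Weakly Convex Losses

We use the following instance of START, with no proximal term. Let $w_0=0$ and $\epsilon_k=2^{-k}G^2/(2\mu)$. Stage $k$ runs $T_k$ steps of SGD from $w_{k-1}$, with

$$\eta_k=\min\left\{\frac1{4L},\frac{\epsilon_k}{2G^2}\right\},\qquad T_k=\left\lceil\frac8{\mu\eta_k}\right\rceil.$$

Its output $w_k$ is drawn uniformly from the $T_k$ points at which a gradient was evaluated.

**Theorem 2.** Suppose Assumption 1 holds and $2\le Q<\infty$. After $\lceil\log_2(Q/2)\rceil$ stages and $O(Q+(L/\mu)\ln Q)$ steps, START is $\epsilon$-accurate with

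$$\delta\le\frac{13G}{\mu n}\,Q^{13\rho/\mu}\ln Q.$$

**Remark 3:** With $Q=n$, inequality (2) gives a testing error bound of $\widetilde O(n^{-1+13\rho/\mu})$. Unlike $O(n^{-1/2})$, this approaches the convex rate as $\rho\to0$.

*Proof.* Let $w^*$ be a minimizer nearest to $w$, and let $D(w)=\|w-w^*\|$. By weak convexity and (1),

$$\langle\nabla F_S(w),w-w^*\rangle\ge\Delta_S(w)-\tfrac\rho2D(w)^2\ge\tfrac34\Delta_S(w).$$

The stochastic gradient has second moment at most $2L\Delta_S(w)+G^2$. A step of size $\eta\le1/(4L)$ therefore satisfies

$$\mathbb E D(w^+)^2\le D(w)^2-\eta\Delta_S(w)+\eta^2G^2.$$

We have $\Delta_S(0)\le\epsilon_0$. Summing over a stage and using (1), induction gives

$$\mathbb E\Delta_S(w_k)\le\frac{2\epsilon_{k-1}}{\mu\eta_kT_k}+\eta_kG^2\le\epsilon_k.$$

For stability, give two runs the same random choices. The map $w\mapsto w-\eta\nabla f(w,z)$ is $(1+\eta\rho)$-Lipschitz. Hence one step turns an expected distance $x$ into at most $(1+\eta\rho)x+\eta G/n$. These bounds increase with the number of steps, so they also cover the sampled output of each stage. We obtain $\delta\le(G/n)\tau e^{\rho\tau}$, where

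$$\tau=\sum_k\eta_kT_k\le\frac{9\log_2Q}\mu\le\frac{13\ln Q}\mu.\qquad∎$$

## 5. A Lower Bound for Every Algorithm

**Theorem 3.** There is an absolute constant $c\in(0,1)$ with the following property. Let $0<\rho\le\mu/4$, $L\ge2\cdot10^5\mu$, $G>0$, $n\ge1$ and $0\le\epsilon\le cG^2/\mu$. There is a loss satisfying Assumption 1 on which every $\epsilon$-accurate, $\delta$-argument stable algorithm has

$$\delta\ge c\,\frac G{\mu n}\,P^{c\rho/\mu}.$$

The set $\mathcal Z$ is finite. The dimension is at most $n^A$, where $A$ depends only on $\rho/\mu$.

**Remark 4:** By Remark 2, the rule sought by Charles and Papailiopoulos (2018) would be $G/(\mu n)$-argument stable. Taking $\epsilon=0$ shows that no such rule exists in general, however small the fixed ratio $\rho/\mu>0$ is. Neither randomization nor a polylogarithmic slack changes this.

**Remark 5:** The theorem limits the stability of the model, and with it the bound (2). It is not a lower bound on the true testing error. On our instance, every exact minimizer has excess risk $O(1/n)$.

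### 5.1 An Amplifying Layer

Fix an integer $B\ge1$ and put

$$R=10^6,\qquad\ell=R^4+B,\qquad H=19\ell^2\,4^{B+1},\qquad N=1000(H+1).$$

Note that $\ln N=O(B)$. The following lemma is proved in Appendix A.

**Lemma 1.** There are an absolute constant $C_1$ and a number $A_B\ge1$ depending only on $B$ such that the following holds. Let $d,p\ge1$ be integers and let $q>0$. There are a map $\mathbf Y$ from $\mathbb R^d$ to nonempty compact subsets of $\mathbb R^{d'}$, with $d'\le A_Bd$, and a continuous map $\Xi$ from $\bigcup_u\mathbf Y(u)$ to a Euclidean unit sphere, with these properties.

**(a)** $d_H(\mathbf Y(u),\mathbf Y(u'))\le0.975\|u-u'\|$, and $\|y\|^2\le Hp/q$ for all $y\in\mathbf Y(u)$.

**(b)** If $(U,V)$ is a finitely valued random pair with $V\in\mathbf Y(U)$, then

$$\operatorname{dist}(\mathbb EV,\mathbf Y(\mathbb EU))^2\le\frac{C_1}B\operatorname{Var}U.$$

**(c)** If $\|u\|^2,\|u'\|^2\le N^2p/q$, $y\in\mathbf Y(u)$ and $y'\in\mathbf Y(u')$, then

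$$e^{-q\|y-y'\|^2}-e^{-p/25}\;\le\;\langle\Xi(y),\Xi(y')\rangle\;\le\;e^{Hp-1.2q\|u-u'\|^2}.$$

Part (a) keeps the condition number bounded when layers are composed. Part (b) yields weak convexity. The factor $1.2$ in part (c) is the source of the instability.

### 5.2 Construction of the Loss

Fix an integer $m\ge1$. Let $K=\max\{0,\lfloor\log_N(m/8)\rfloor\}$, and set

$$p_k=50N^{K-k},\qquad q_k=m^2\,1.2^{-k}\qquad(0\le k\le K).$$

A model consists of blocks $w=(w^0,\dots,w^K)$ with $w^0\in\mathbb R^m$. For $k\ge1$, let $(\mathbf Y_k,\Xi_k)$ be given by Lemma 1 with parameters $(p_k,q_k)$, taking the space of block $k-1$ as its input. Define

$$M=\{w:\|w^0\|\le1,\ w^k\in\mathbf Y_k(w^{k-1})\text{ for }1\le k\le K\},\qquad M_a=\{w\in M:w^0=a\}.$$

The set $M$ is compact. It lies in the ball of radius $2$, because

$$\sum_{k\ge1}Hp_k/q_k\le50H\sum_{k\ge1}(1.2/N)^k\le1.$$

The total dimension is at most $m(2A_B)^K\le m^{1+\log_N(2A_B)}$.

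Let $\varrho=1600C_1/B$ and $\mathcal Z=\{0,\pm e_1,\dots,\pm e_m\}$. The loss is

$$f(w,z)=\tfrac12\|w^0-z\|^2+h(w),\qquad h(w)=\inf_X\left\{\tfrac12\|w-\mathbb EX\|^2+\tfrac\varrho2\operatorname{Var}X\right\},$$

where $X$ ranges over finitely valued random points of $M$.

**Lemma 2.** Put $\mu_0=10^{-5}$ and suppose $2\varrho\le\mu_0/4$. Then $f$ satisfies Assumption 1 with $(L,\mu,\rho,G)=(2,\mu_0,2\varrho,3)$. If $S$ has mean $a$, then $\arg\min F_S=M_a$ and

$$\operatorname{dist}(w,M_a)\le100\sqrt{\Delta_S(w)}.\tag{3}$$

*Proof.* **Geometry of $M$.** Take any $w$ and any $a$ with $\|a\|\le1$. Define the violations

$$v_0=\|w^0-a\|,\qquad v_k=\operatorname{dist}(w^k,\mathbf Y_k(w^{k-1}))\quad(k\ge1).$$

Set $\tilde w^0=a$, and successively let $\tilde w^k$ be a point of $\mathbf Y_k(\tilde w^{k-1})$ nearest to $w^k$. Then $\tilde w\in M_a$, and Lemma 1(a) gives

$$\|\tilde w^k-w^k\|\le v_k+0.975\|\tilde w^{k-1}-w^{k-1}\|.$$

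Taking the Euclidean norm over $k$ yields $\|\tilde w-w\|\le40(\sum_kv_k^2)^{1/2}$.

We apply this first to $w\in M$. We then apply it to $w=\mathbb EX$ with $a=w^0$, using Lemma 1(b). The results are

$$\operatorname{dist}(w,M_a)\le40\|w^0-a\|\quad(w\in M),\qquad\operatorname{dist}(\mathbb EX,M)^2\le\varrho\operatorname{Var}X.\tag{4}$$

By the second inequality, $\operatorname{dist}(w,M)\le\|w-\mathbb EX\|+\sqrt{\varrho\operatorname{Var}X}$ for all $w$ and $X$. Hence $h\ge\frac14\operatorname{dist}(\cdot,M)^2$. Clearly $h=0$ on $M$.

**Smoothness and weak convexity.** Let $\varphi(x)=\inf\{\mathbb E\|X\|^2:\mathbb EX=x\}$. This is the lower boundary of the convex hull of the compact set $\{(w,\|w\|^2):w\in M\}$, so it is convex and lower semicontinuous. Expanding the definition of $h$ gives

$$h=\tfrac12\|\cdot\|^2-g^*,\qquad g=\tfrac{1-\varrho}2\|\cdot\|^2+\tfrac\varrho2\varphi,$$

where $g^*$ is the convex conjugate. Since $g$ is $(1-\varrho)$-strongly convex, $g^*$ is convex and $(1-\varrho)^{-1}$-smooth. Thus $h$ is $1$-smooth and $2\varrho$-weakly convex.

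The gradient of $h$ vanishes on $M$, so $\|\nabla h(0)\|\le2$. Items 1 and 2 of Assumption 1 follow.

**The PL condition.** Since $M_a$ is nonempty, $\Delta_S(w)=\frac12\|w^0-a\|^2+h(w)$, and the minimizers form $M_a$. Projecting $w$ onto $M$ and using (4), we get

$$\operatorname{dist}(w,M_a)\le41\operatorname{dist}(w,M)+40\|w^0-a\|\le\sqrt{82^2+2\cdot40^2}\,\sqrt{\Delta_S(w)}.$$

This proves (3). For a nearest minimizer $w^*$, weak convexity and (3) now give

$$\langle\nabla F_S(w),w-w^*\rangle\ge\Delta_S(w)-\varrho\|w-w^*\|^2\ge\tfrac12\Delta_S(w).$$

Using (3) once more, $\|\nabla F_S(w)\|^2\ge\Delta_S(w)/40000\ge2\mu_0\Delta_S(w)$. ∎

On the ball of radius $2$, which contains all minimizers, these losses are also bounded and $7$-Lipschitz. The instance therefore meets the standing assumptions of Yuan et al. (2018) as well.

### 5.3 Analysis of Stability

**Lemma 3.** Let $\lambda\in[1/2,1]$. For each $\sigma\in\{\pm1\}^m$, let $\nu_\sigma$ be a probability measure on $M_{\lambda\sigma/m}$. Then some $\sigma,\sigma'$ differing in one coordinate satisfy

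$$\mathcal W_1(\nu_\sigma,\nu_{\sigma'})\ge\frac{1.06^K}{16m}.$$

*Proof.* If $K=0$, block $0$ alone gives a distance of at least $1/m$. Let $K\ge1$, and suppose that all these distances are at most $s<1.06^K/(16m)$.

**A reversible chain.** Fix an optimal coupling for each edge of the cube. Start from $X_0\sim\nu_\sigma$ with $\sigma$ uniform. At the times of an independent rate-one Poisson process, flip a uniformly random coordinate of $\sigma$. At the same moment, move the model according to the conditional law of that edge's coupling.

The joint law of the states before and after a jump is symmetric. Hence $(X_t)$ is stationary and reversible, and $\mathbb E\|X_t-X_0\|\le ts$.

For $k\ge1$, define

$$c_k(t)=\mathbb E\langle\Xi_k(X_0^k),\Xi_k(X_t^k)\rangle.$$

The generator is self-adjoint and $\Xi_k$ has unit norm. By the spectral theorem, $c_k(t)=\int e^{-tx}\,d\pi_k(x)$ for a probability measure $\pi_k$. Jensen's inequality gives

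$$c_k(jt)\ge c_k(t)^j\qquad\text{for all real }j\ge1.\tag{5}$$

**Backward induction.** Put $t_k=8N^K(0.975N)^{-k}$. We claim that for $k=K,\dots,0$,

$$\mathbb E\exp\left(-q_k\|X^k_{t_k}-X^k_0\|^2\right)\ge2e^{-p_k/25}.\tag{6}$$

Since $0.975\sqrt{1.2}>1.06$, we have $\sqrt{q_K}\,t_Ks\le1/2$. By $e^{-x^2}\ge1-x$ for $x\ge0$, the left side of (6) at $k=K$ is at least $1/2$. This exceeds $2e^{-2}$, so the claim holds for $k=K$.

Assume (6) for some $k\ge1$. Lemma 1(c) applies to layer $k$ along the chain, for the following reason.

- If $k\ge2$, then $\|X_t^{k-1}\|^2\le Hp_{k-1}/q_{k-1}\le N^2p_k/q_k$.
- If $k=1$, then $\|X_t^0\|^2\le1/m\le N^2p_1/q_1$, because $N^{K+1}>m/8$.

The left inequality in Lemma 1(c) gives $c_k(t_k)\ge e^{-p_k/25}$. By (5),

$$c_k(t_{k-1})\ge e^{-0.975Np_k/25}.$$

The right inequality in Lemma 1(c), with $1.2q_k=q_{k-1}$, then gives

$$\mathbb E\exp\left(-q_{k-1}\|X^{k-1}_{t_{k-1}}-X^{k-1}_0\|^2\right)\ge e^{-Hp_k-0.975Np_k/25}=e^{p_k}e^{-p_{k-1}/25}.$$

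The equality uses $N=1000(H+1)$ and $p_{k-1}=Np_k$. Since $e^{p_k}\ge2$, the induction is complete.

**The contradiction.** For $k=0$, the right side of (6) is $2e^{-t_0/4}$, and $t_0=8N^K\le m$. Let $Z$ count the signs that differ between times $0$ and $t_0$. Then

$$q_0\|X^0_{t_0}-X^0_0\|^2=4\lambda^2Z\ge Z.$$

The signs flip independently at rate $1/m$. Each differs with probability $(1-e^{-2t_0/m})/2\ge0.43t_0/m$. Therefore

$$\mathbb Ee^{-Z}\le\exp\left(-0.43(1-e^{-1})t_0\right)\le e^{-t_0/4},$$

which contradicts (6). ∎

### 5.4 Put them Together

*Proof of Theorem 3.* Choose $B=\lceil3200C_1\mu/(\mu_0\rho)\rceil$, so that $2\varrho/\mu_0\le\rho/\mu$.

It suffices to work with the parameters of Lemma 2. Indeed, let $\xi=G\mu_0/(3\mu)$. The rescaled loss $(\mu/\mu_0)\xi^2f(w/\xi,z)$ has the required parameters. This rescaling multiplies distances by $\xi$ and preserves $Q$.

In the normalized problem, take

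$$m=\min\left\{n,\left\lfloor\frac1{6400\sqrt\epsilon}\right\rfloor\right\},\qquad b=\lfloor n/m\rfloor,\qquad\lambda=bm/n\in[1/2,1].$$

If $c$ is small enough, the condition $Q\ge1/c$ ensures $m\ge P^{1/3}$.

For $\sigma\in\{\pm1\}^m$, let $S_\sigma$ consist of $b$ copies of each $\sigma_ie_i$, padded with zeros. Its mean is $\lambda\sigma/m$. Let $\nu_\sigma$ be the law of a measurably chosen point of $M_{\lambda\sigma/m}$ nearest to $\mathcal A(S_\sigma)$.

By (3), this projection moves the output by at most $100\sqrt\epsilon$ in expectation. Flipping one sign changes $b$ examples. Hence, for neighboring sign vectors,

$$\mathcal W_1(\nu_\sigma,\nu_{\sigma'})\le b\delta+200\sqrt\epsilon\le b\delta+\frac1{32m}.$$

Lemma 3 now gives $\delta\ge1.06^K/(32n)$.

Put $\gamma=\ln1.06/\ln N$. Since $m<8N^{K+1}\le N^{K+2}$, we have $1.06^K\ge m^\gamma/2$. Therefore

$$\delta\ge\frac{P^{\gamma/3}}{64n}.$$

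Finally, $\ln N=O(B)=O(\mu/\rho)$, so $\gamma=\Omega(\rho/\mu)$. The dimension bound follows from Section 5.2 and $m\le n$. ∎

**Corollary 4.** Let $\rho,\mu,L,G,n$ be as in Theorem 3. There is a single loss satisfying Assumption 1 on which every algorithm, with any accuracy $\epsilon$ and argument stability $\delta$, has

$$\epsilon+G\delta\ge c\,\frac{G^2}\mu\,n^{-1+c\rho/(2\mu)}.$$

Conversely, on every loss satisfying Assumption 1, some algorithm has

$$\epsilon+G\delta\le\frac{G^2}{\mu n}\left(2+n^{\rho/\mu}\ln n\right).$$

*Proof.* Take the loss of Theorem 3 for accuracy $\epsilon_*=cG^2/(\mu\sqrt n)$. If $\epsilon>\epsilon_*$, the first claim is immediate. Otherwise Theorem 3 applies with $P\ge\sqrt n$. The converse is Theorem 1 with $\epsilon=0$. ∎

## 6. Conclusion

For weakly convex losses under the PL condition, the price of non-convexity in argument stability is a polynomial factor whose exponent has order $\rho/\mu$. Stagewise training pays this price, and no other algorithm avoids it. We have determined the exponent only up to an absolute constant, and the constant in our lower bound is very small. Its exact value remains open, as does the smallest dimension in which the effect occurs.

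## References

- K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.
- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.
- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
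- Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.
- T. Liu, G. Lugosi, G. Neu and D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.
- E. Michael. Paraconvex sets. *Math. Scand.*, 1959.
- S. Nadler. Multi-valued contraction mappings. *Pacific J. Math.*, 1969.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
- K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Math. J.*, 1989.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- D. Richards and M. Rabbat. Learning with gradient descent and weakly convex losses. *AISTATS*, 2021.
- Z. Yuan, Y. Yan, R. Jin and T. Yang. Stagewise training accelerates convergence of testing error over SGD. arXiv:1812.03934, 2018.
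- Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: tightness analysis and improved bounds. *UAI*, 2022.

## A. Proofs of Section 5

This appendix proves Lemma 1.

### A1. Gaussian Features

Let $D=2\ell+2N$. For independent standard Gaussian vectors $g_1,\dots,g_J\in\mathbb R^d$, define the unit vector

$$\Phi(u)=J^{-1/2}\big(\cos\langle g_i,u\rangle,\ \sin\langle g_i,u\rangle\big)_{i\le J}.$$

Symmetrization and the contraction inequality, applied to the $1$-Lipschitz function $\cos x-1$, give

$$\mathbb E\sup_{\|x\|\le D}\left|\frac1J\sum_i\cos\langle g_i,x\rangle-e^{-\|x\|^2/2}\right|\le4D\sqrt{d/J}.$$

Take $J=d\lceil(4000De^{D^2/2})^2\rceil$. We can then fix the $g_i$ so that

$$0.999e^{-s^2/2}\le\langle\Phi(u),\Phi(u')\rangle\le1.001e^{-s^2/2}\qquad\text{whenever }s=\|u-u'\|\le D.\tag{7}$$

### A2. A Set That Can Be Tracked Slowly

Define

$$\Psi(s)=\int_{\min\{s,3\}}^3e^{-x^2/2}\,dx.$$

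This function is nonincreasing and $1$-Lipschitz. It satisfies $\Psi(0)=1.2499\ldots$ and $\Psi(s)\le\sqrt{\pi/2}\,e^{-s^2/2}$. Let

$$\mathcal K(u)=\operatorname{conv}\left\{(1-\|x-u\|/R^4)_+\Phi(x):x\in\mathbb R^d\right\}.$$

This set is compact and contains $0$ and $\Phi(u)$. Moreover, $d_H(\mathcal K(u),\mathcal K(u'))\le\|u-u'\|/R^4$. Put

$$Y_0(u)=\left\{y\in R^2\mathcal K(u):\ \|y\|\le R,\ \ \langle y,\Phi(v)\rangle\ge\Psi(\|v-u\|)\text{ whenever }\|v-u\|\le\ell\right\}.$$

By (7), $Y_0(u)$ contains $1.3\Phi(u)$.

**Lemma 4.** $d_H(Y_0(u),Y_0(u'))\le1.02\|u-u'\|$.

*Proof.* By subdividing the segment, we may assume $t=\|u-u'\|\le R^{-2}$. Given $y\in Y_0(u)$, choose $y_1\in R^2\mathcal K(u')$ with $\|y_1-y\|\le t/R^2$. Set $\tau=1.01t$, $\phi=\Phi(u')$ and $a=\langle y,\phi\rangle\in[0,R]$. Define

$$y_2=(1-\tau a/R^2)y_1+\tau\phi,\qquad y'=(1-\tau/R^2)y_2.$$

We show that $y'\in Y_0(u')$ and that $y'$ is close to $y$. First, $y_2\in(R^2+\tau)\mathcal K(u')$, so $y'\in R^2\mathcal K(u')$.

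Next, let $g=(I-yy^\top/R^2)\phi$. Then $\|g\|\le1$ and $\|y_2-y-\tau g\|\le t/R^2$. Since $2\tau a\le R^2$,

$$\|y+\tau g\|^2\le\|y\|^2+2\tau a(1-\|y\|^2/R^2)+\tau^2\le R^2+\tau^2.$$

Thus $\|y_2\|\le R+\tau^2+t/R^2\le R+\tau/R$. It follows that $\|y'\|\le R$ and

$$\|y'-y\|\le\tau+t/R^2+2\tau/R\le1.02t.$$

Finally, take $v$ with $s=\|v-u'\|\le\ell$. If $s\ge3$, then $\langle y',\Phi(v)\rangle\ge0=\Psi(s)$ by (7). If $s<3$, then

$$\langle y,\Phi(v)\rangle\ge\Psi(s+t)\ge\Psi(s)-te^{-s^2/2}.$$

The coefficient of $y_1$ in $y'$ lies in $[1-2\tau/R,1]$. By (7), the term in $\phi$ contributes at least $1.008te^{-s^2/2}$. Hence

$$\langle y',\Phi(v)\rangle\ge\Psi(s)+t\left(0.008e^{-9/2}-3/R\right)\ge\Psi(s).$$

Exchanging $u$ and $u'$ completes the proof. ∎

### A3. Averaging the Set

We now make the graph nearly convex at small scales. Put $\omega=10^{-4}$. Let $Y(u)$ be the closure of the set of vectors

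$$\mathbb E\left[(1-\|\tilde U-u\|/B)_+\tilde V\right],$$

where $(\tilde U,\tilde V)$ is finitely valued, $\tilde V\in Y_0(\tilde U)$, $\mathbb E\tilde U=u$ and $\operatorname{Var}\tilde U\le\omega^2$. This set is nonempty and compact.

**Lemma 5.** The map $Y$ has the following properties.

1. $d_H(Y(u),Y(u'))\le1.02\|u-u'\|$.
2. $1.249\le\|y\|\le R$ for all $y\in Y(u)$.
3. If $s=\|u-u'\|\le2N$, $y\in Y(u)$ and $y'\in Y(u')$, then $0\le\langle y,y'\rangle\le e^{19\ell^2-0.45s^2}$.
4. If $(U,V)$ is finitely valued, $V\in Y(U)$ and $v=\sqrt{\operatorname{Var}U}$, then

$$\operatorname{dist}(\mathbb EV,Y(\mathbb EU))\le Rv/B+2R\min\{1,v^2/\omega^2\}.$$

*Proof.* By continuity, it suffices to consider vectors that have a representation $(\tilde U,\tilde V)$.

*Part 1.* Translate $\tilde U$ by $u'-u$ and move $\tilde V$ using Lemma 4. The weights and the variance do not change.

*Part 2.* The upper bound is immediate. For the lower bound, let $Z=\|\tilde U-u\|$, so that $\mathbb EZ\le\omega$. Then

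$$\langle y,\Phi(u)\rangle\ge\mathbb E[(1-Z/B)_+\Psi(Z)]\ge\Psi(0)-2.25\,\mathbb EZ\ge1.249.$$

*Part 3.* The vector $y$ is a nonnegative combination of vectors $\Phi(x)$ with $\|x-u\|\le\ell$, of total weight at most $R^2$. The same holds for $y'$ and $u'$. By (7),

$$0\le\langle y,y'\rangle\le1.001R^4e^{-(s-2\ell)_+^2/2}.$$

Now use $(s-2\ell)_+^2\ge0.9s^2-36\ell^2$ and $1.001R^4\le e^{\ell^2}$.

*Part 4.* Let $\bar u=\mathbb EU$. Draw $(U,V)$, and then draw $(\tilde U,\tilde V)$ from a representation of $V$. The resulting pair has $\mathbb E\tilde U=\bar u$ and $\operatorname{Var}\tilde U\le\omega^2+v^2$.

Centering the weight $(1-\|\tilde U-U\|/B)_+$ at $\bar u$ instead of $U$ changes $\mathbb EV$ by at most $Rv/B$. Next, with probability $v^2/(\omega^2+v^2)$, replace the pair by $(\bar u,1.3\Phi(\bar u))$. This keeps the mean at $\bar u$ and reduces the variance to at most $\omega^2$. The new pair thus represents a point of $Y(\bar u)$. The replacement moves the represented vector by at most $2Rv^2/(\omega^2+v^2)$. ∎

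### A4. Proof of Lemma 1

Set $\alpha=(1.1B)^{-1/2}$ and $r_j=2^j\sqrt{p/(3q\alpha^2)}$ for $1\le j\le B$. Define

$$\mathbf Y(u)=\prod_{j=1}^B\alpha r_j\,Y(u/r_j),\qquad\Xi(y)=\bigotimes_{j=1}^B\left(\frac{y_j}{\|y_j\|}\right)^{\otimes4^jp}.$$

The output dimension is $2JB$, which is $d$ times a number depending only on $B$.

**Part (a).** By Lemma 5(1), the Hausdorff Lipschitz constant is at most $1.02\alpha\sqrt B<0.975$. By Lemma 5(2),

$$\|y\|^2\le R^2\alpha^2\sum_jr_j^2\le Hp/q.$$

**Part (b).** Let $v=\sqrt{\operatorname{Var}U}$. If $v=0$, Lemma 5(4) gives distance zero. Otherwise put $x_j=\omega r_j/v$. By Lemma 5(4), the distance in component $j$ is at most

$$\frac{\alpha Rv}B+\frac{2\alpha Rv}\omega\min\{x_j,1/x_j\}.$$

The numbers $x_j$ double with $j$, so $\sum_j\min\{x_j,1/x_j\}^2\le8/3$. The total distance is therefore at most $4\alpha Rv/\omega$. This proves (b) with $C_1=16R^2/\omega^2$.

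**Part (c).** Let $\zeta_j$ be the cosine of the angle between $y_j$ and $y_j'$. Then

$$\langle\Xi(y),\Xi(y')\rangle=\prod_j\zeta_j^{4^jp}.$$

Since $r_j\ge\sqrt{p/q}$, we have $\|u-u'\|/r_j\le2N$. Parts 2 and 3 of Lemma 5 give

$$0\le\zeta_j\le\exp\left(19\ell^2-0.45\|u-u'\|^2/r_j^2\right).$$

We have $4^jp/r_j^2=3q\alpha^2$ and $1.35B\alpha^2>1.2$. Multiplying over $j$ proves the right inequality in (c).

For the left inequality, Lemma 5(2) and $1.249^2>1.56$ give

$$q\|y_j-y_j'\|^2\ge2q\|y_j\|\|y_j'\|(1-\zeta_j)\ge1.04\cdot4^jp\,(1-\zeta_j).$$

If $1-\zeta_j>1/26$ for some $j$, then $e^{-q\|y-y'\|^2}\le e^{-p/25}$. The claim follows because the product is nonnegative.

Otherwise $-\ln\zeta_j\le(1-\zeta_j)/\zeta_j\le1.04(1-\zeta_j)$ for every $j$. Hence

$$\prod_j\zeta_j^{4^jp}\ge e^{-q\|y-y'\|^2}.\qquad∎$$
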